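# Differentially private release of many treatment effects at nearly the noise level of one

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal learners estimate the conditional average treatment effect (CATE) by minimizing a regularized loss. One prediction of such a learner can be privatized with noise proportional to its sensitivity. For $d$ predictions, independent noise must be $\sqrt d$ times larger. Gaussian process noise avoids this factor, but it requires a kernel model. We ask whether the kernel is needed and show that strong convexity suffices. For every second stage that is strongly convex in the supremum norm, we release $d$ predictions whose **maximum** error is $O(\log^{9/2}d)$ times the noise level of one prediction, whatever the size of the model. We also release the complete CATE function at a factor $O(\log^{3/2}n)$ in root mean squared error over any public target population. Finally, we show what is lost without a kernel: for a strongly convex R-learner with sensitivity $O(n^{-1/2}\log n)$, every private release of the complete function has constant error at some point.

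## 1 Introduction

Treatment effects are often learned from health records, so their release must protect the patients in those records. Differential privacy (DP) gives this protection by adding randomness. How much is needed depends on how many estimates are released.

**Motivating example:** *A hospital fits a CATE model as an entropy-regularized mixture of a very large number of trees. It can report the predicted effect for one patient profile with little noise. It now wants to publish a million profiles, each of which may guide a treatment decision. Must every entry be a thousand times noisier?*

Schröder, Melnychuk & Feuerriegel (2025) give two mechanisms in their DP-CATE framework. The first allows general second-stage models, but its noise scales with the Euclidean norm of the influence function across the $d$ queries, which can grow like $\sqrt d$. The second does not depend on $d$, but its second stage must be a Gaussian kernel regression. This contrast raises our question:

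> *Is it the kernel that makes further queries free, or only the strong convexity of the second stage?*

We answer it for both of their use cases.

① **Finitely many queries.** Strong convexity suffices, up to logarithms, even when every answer must be accurate (→ Theorem 1).

② **Complete function.** Strong convexity suffices for the average error over a public population (→ Theorem 2). It does not suffice for a dimension-free guarantee at each point (→ Theorem 3).

*Why do the standard tools fail?* A kernel model has one Hilbert geometry, so one noise covariance hides every record. In other models, the directions in which a record moves the fit depend on the remaining records. Sampling a model from a Gibbs distribution adapts to these directions, but volume can pull the sample far from the minimizer. For example, a standard Gaussian on $\mathbb R^d$ conditioned on the cone $\{\theta_1\ge\|\theta\|_2/2\}$ has mode $0$, yet its first coordinate is of order $\sqrt d$. Our remedy is to *sample* a few quantities at a time and *minimize* over everything else. Earlier samples then hold the later ones in place.

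**Contributions:** (1) We introduce profile sampling and prove that it obeys the Rényi privacy bound of the Gaussian mechanism. (2) We use it to reduce the cost of $d$ predictions from $\sqrt d$ to $\operatorname{polylog}d$ for all strongly convex second stages. (3) We prove a polynomial separation between average and pointwise accuracy for function release.

## 2 Related work

**Private CATE estimation:** We work in the two-stage setting of Schröder et al. (2025), which covers the R-learner (Nie & Wager, 2021) and the DR-learner (Kennedy, 2023). We keep their first stage and replace the release step.

**Private prediction and function release:** Dwork & Feldman (2018) privatize one prediction of a stable learner and handle several by composition, at cost $\sqrt d$. Bassily et al. (2018) reduce this cost for classifiers that mostly agree across subsamples. Stability alone cannot remove it, even for coordinate means (Bun et al., 2014). Hall et al. (2013) remove it in a reproducing kernel Hilbert space (RKHS). Jain & Thakurta (2013) also study private kernel prediction, including with public test points.

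**Private optimization beyond Hilbert spaces:** The closest technical work is Gopi et al. (2023), who prove that Gibbs sampling is private under strong convexity in any norm. The prediction error implied by their risk bound grows with the square root of the number of parameters. Ullah et al. (2024) and Block et al. (2024) use public unlabeled data to avoid dimension dependence in the *excess risk*. They do not bound the error of each prediction.

**Research gap:** We know of no earlier mechanism for general strongly convex learners whose error is within polylogarithmic factors of that of a single query.

## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for the supremum norm on bounded measurable functions on $\mathcal X$. For queries $\mathbf x=(x_1,\dots,x_d)$, let $g(\mathbf x)=(g(x_i))_{i\le d}$. For $v\in\mathbb R^d$, let $|v|_d^2=d^{-1}\sum_i v_i^2$. The letters $c,C$ denote positive universal constants. Throughout, $n,d\ge2$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$.

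**Setting:** A record $Z=(X,A,Y)$ consists of covariates, a binary treatment and an outcome. Let $\pi(x)=P(A=1\mid X=x)$ and $\mu(x,a)=\mathbb E[Y\mid X=x,A=a]$.

**Estimand:** Under consistency, overlap and unconfoundedness, the CATE is $\tau(x)=\mu(x,1)-\mu(x,0)$.

### 3.1 Orthogonal learners with a convex second stage

The first stage produces private nuisance estimates $(\hat\pi,\hat\mu)$ from a separate sample, and we condition on them. Given $D=(Z_1,\dots,Z_n)$, the second stage computes

$$\hat g_D=\arg\min_{g\in\mathcal G}F_D(g),\qquad F_D(g)=\sum_{i=1}^n\ell(g(X_i);Z_i)+n\Lambda(g).$$

For the R-learner, $\ell(u;z)=\big(y-\hat m(x)-(a-\hat\pi(x))u\big)^2$, where $\hat m=\hat\pi\hat\mu(\cdot,1)+(1-\hat\pi)\hat\mu(\cdot,0)$.

We call $F$ *$\kappa$-strongly convex* if, for all $f,g\in\mathcal G$ and $p\in[0,1]$,

$$F(pf+(1-p)g)\le pF(f)+(1-p)F(g)-\tfrac\kappa2p(1-p)\|f-g\|^2 .$$

**Assumption 1.**

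1. $\mathcal G$ is nonempty, convex and separable. The regularizer $\Lambda:\mathcal G\to\mathbb R$ is bounded below, and its sublevel sets are closed under uniform limits.
2. Each $\ell(\cdot;z)$ is convex and $L$-Lipschitz on an interval containing the values of all $g\in\mathcal G$.
3. $n\Lambda$ is $\kappa$-strongly convex for some $\kappa>0$.

No differentiability, Hessian or kernel is required. The standard stability argument (Bousquet & Elisseeff, 2002) shows that replacing one record changes each prediction by at most

$$\Delta=2L/\kappa .$$

### 3.2 Differential privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $P(\mathcal M(D)\in S)\le e^\varepsilon P(\mathcal M(D')\in S)+\delta$ for all events $S$ and all datasets $D\sim D'$ that differ in one record. The two stages use disjoint records, so the pipeline is $(\varepsilon,\delta)$-DP if each stage is.

One prediction can be released by adding Gaussian noise with standard deviation

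$$\sigma=\Delta\sqrt{8\ln(1/\delta)}\,/\varepsilon .$$

We call $\sigma$ the *noise level of one query*.

### 3.3 Problem statement

We want to release $\hat g_D(\mathbf x)$, or $\hat g_D$ itself, with error close to $\sigma$ on every dataset. This target is optimal in general, up to logarithms. Indeed, constant models with linear losses encode a counting query, which requires error of order $\Delta/\varepsilon$ when $\delta\le c\varepsilon$ and $n\ge1/\varepsilon$.

## 4 Our framework: profile sampling

**Overview:** Our mechanisms repeat one step. Fix a scale $s>0$ and define the *energy*

$$B_D(g)=\frac{F_D(g)-F_D(\hat g_D)}{\kappa s^2}.$$

**Definition 1 (Profile draw).** Let $\omega\ge0$. Let $\mathcal C$ be a closed convex set of pairs $(g,t)$, with $t\in\mathbb R^m$, on which $\|t\|_2/(1+\|g\|)$ is bounded. Both may depend on earlier outputs, but not otherwise on $D$. Put

$$V_D(t)=\omega\|t\|_1+\min\{B_D(g):g\in\mathcal G,\ (g,t)\in\mathcal C\}.$$

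A *profile draw* returns $t$ with density proportional to $e^{-V_D(t)}$, relative to Lebesgue measure on the affine hull of $\{V_D<\infty\}$. If that set is empty, it returns $0$. The minimizer $g_t$ is the *witness*. It is not released.

**Lemma 1 (Privacy of a profile draw).** *Let $P_D$ be the law of the draw. For $D\sim D'$ and $\alpha>1$, the Rényi divergence satisfies*

$$\mathrm D_\alpha(P_D\|P_{D'})\le\alpha\Delta^2/(2s^2).$$

*Proof.* See Supplement B.1. ∎

Hence any $N$ adaptive draws at scale $s=\sigma\sqrt N$ are jointly $(\varepsilon,\delta)$-DP. The task is to obtain accuracy from few draws.

### 4.1 Finitely many queries

The first algorithm samples random linear measurements of the answers, in batches of doubling size.

> **Algorithm 1 (average error).** Set $J=\lceil\log_2d\rceil$, $s=\sigma\sqrt{J+1}$ and $m_j=\min(2^j,d)$.
>
> 1. Draw a $d\times d$ standard Gaussian matrix $G$. Let $G_j$ consist of its first $m_j$ rows.
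> 2. For $j=0,\dots,J$, make a profile draw $t^j\in\mathbb R^{m_j}$ with $\omega=0$ and $\mathcal C=\{(g,t):G_jg(\mathbf x)=t,\ t\text{ extends }t^{j-1}\}$. Here $t^{-1}$ is empty.
> 3. Return $v=G^{-1}t^J$.

Algorithm 1 does not rule out a few large errors. Algorithm 2 repairs such errors by sampling sparse corrections on random subsets of doubling size. For the current answers $v$, define the thresholded residual

$$r_i^\Gamma(g)=\operatorname{soft}_\Gamma(g(x_i)-v_i),\qquad \operatorname{soft}_\Gamma(u)=\operatorname{sign}(u)(|u|-\Gamma)_+ .$$

> **Algorithm 2 (maximum error).** Set $J=\lceil\log_2d\rceil$, $I=\lceil\log_2(4d^{3/2}/\beta)\rceil$, $H=\ln(18dIJ/\beta)$, $s=\sigma\sqrt{1+IJ}$ and $b=68H\sqrt J\,s$.
>
> 1. Let $v$ be a profile draw with $\omega=0$ and $\mathcal C=\{(g,t):t=g(\mathbf x)\}$. Set $\Gamma=0$.
> 2. Repeat the following *pass* $I$ times. Let $\mathcal P_0$ contain all functions. For $j=1,\dots,J$:
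>    - Set $\Gamma_j=\Gamma+6jb$. Put each $i\le d$ into $S_j$ independently with probability $p_j=2^{j-J}$.
>    - Make a profile draw $t^j\in\mathbb R^{S_j}$ with $\omega=H/b$ and $\mathcal C=\{(g,t):g\in\mathcal P_{j-1},\ |g(x_i)-v_i-t_i|\le\Gamma_j\ \forall i\in S_j\}$.
>    - Set $\mathcal P_j=\{g:|r_i^{\Gamma_j}(g)-t_i^j|\le b\ \forall i\in S_j\}$.
>
>    End the pass by setting $v\leftarrow v+t^J$ and $\Gamma\leftarrow\Gamma+(12J+1)b$.
> 3. Return $v$.

Each $\mathcal P_j$ is closed and convex, because soft thresholding is continuous and monotone.

**Theorem 1 (Finite queries).** *Under Assumption 1, both algorithms are $(\varepsilon,\delta)$-DP. For every dataset $D$ and every $\mathbf x\in\mathcal X^d$:*

*(a) Algorithm 1 satisfies $\mathbb E\,|v-\hat g_D(\mathbf x)|_d^2\le C\sigma^2\log^3d$.*

*(b) With probability at least $1-\beta$, Algorithm 2 satisfies*

$$\max_{i\le d}|v_i-\hat g_D(x_i)|\le C\sigma\log^2(d)\log^{5/2}(d/\beta).$$

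*Proof.* See Supplements B.1–B.3. The energy of a witness grows with the number of quantities effectively sampled. Two functions of that energy which agree on one random batch nearly agree on all queries taken together. So consecutive witnesses stay close. ∎

DP-CATE calibrates its finite-query noise to the observed data. Our noise can be calibrated to the data as well. Let $\kappa(D)\ge\kappa$ be the largest strong convexity constant of $F_D$, where $\mathcal G$ has at least two elements.

**Corollary 1 (Data-dependent calibration).** *Suppose $\ell(u;z)$ is quadratic in $u$ with leading coefficient in $[0,1]$, as for the R- and DR-learner. Let $\xi$ be standard Laplace, and run either algorithm with $\kappa$ replaced by*

$$\hat\kappa=\max\{\kappa,\ \kappa(D)+2(\xi-\ln(1/\delta))/\varepsilon\}.$$

*The result is $(2\varepsilon,2\delta)$-DP. If $\kappa(D)\ge8\ln(1/\delta)/\varepsilon$, then with probability at least $1-\delta$ over $\xi$, the error bounds of Theorem 1 hold with $\Delta=4L/\kappa(D)$.*

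*Proof.* See Supplement B.4. ∎

For the ridge penalty $\lambda\|g\|_{\mathcal H}^2$, let $h_D(x,x')=\langle K_x,(\mathbb L_\rho+\lambda)^{-1}K_{x'}\rangle$, where $\mathbb L_\rho$ is the weighted empirical covariance operator. This is the influence kernel in Corollary 2 of Schröder et al. (2025). Cauchy–Schwarz gives $\kappa(D)\ge2n/\sup_xh_D(x,x)$. Our noise is thus governed by their gross-error sensitivity for the worst *single* query, with the residual replaced by its upper bound.

### 4.2 Complete CATE functions

Let $Q$ be a public distribution of covariates, such as the population in which the model will be used. Define the data-independent set

$$\mathcal K=\{g\in\mathcal G:\ n(\Lambda(g)-\min\Lambda)\le\kappa(n\Delta)^2/2\}.$$

Draw $d=n^4$ queries from $Q$ and obtain $v$ from Algorithm 1. Release any $\tilde g\in\mathcal K$, chosen from $(\mathbf x,v)$ alone, that minimizes $|\tilde g(\mathbf x)-v|_d$ to within $\Delta$.

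**Theorem 2 (Functional queries).** *Under Assumption 1, $\tilde g$ is $(\varepsilon,\delta)$-DP. For every $D$ and $Q$,*

$$\mathbb E\,\|\tilde g-\hat g_D\|_{L_2(Q)}^2\le C\sigma^2\log^3n .$$

*Proof.* See Supplement B.5. ∎

The released function lies in the working model and can be evaluated without limit. Writing $\kappa=n\lambda$, we obtain

$$\mathbb E\|\tilde g-\tau\|_{L_2(Q)}^2\le2\|\hat g_D-\tau\|_{L_2(Q)}^2+\frac{CL^2\log^3n\,\log(1/\delta)}{(n\lambda\varepsilon)^2}.$$

Any quasi-oracle bound for $\hat g_D$ therefore carries over with one additional term.

In an RKHS, Gaussian process noise gives more: error of order $\sigma$ at *each* fixed point, with no reference to $Q$ or to the size of $\mathcal X$. This property does not extend.

**Theorem 3 (Pointwise accuracy needs more than strong convexity).** *For every large odd $n$, there is an R-learner that satisfies Assumption 1, has $(n^3+1)^2$ covariates and $\Delta=36\ln(n)/\sqrt n$, and has the following property. For every $(1,\frac1{20n})$-DP mechanism that outputs a function $\tilde g$, not necessarily in $\mathcal G$, there are $D$ and $x$ with*

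$$P\big(|\tilde g(x)-\hat g_D(x)|\ge2^{-13}\big)\ge1/4 .$$

*Proof.* See Supplement B.6. ∎

For this learner, polynomially many queries announced in advance can all be answered with error $\tilde O(n^{-1/2})$. A single query announced after the release may suffer constant error.

## 5 Instantiations

Our results are theoretical, and we report no experiments. The table lists models covered by Assumption 1. For parametrized models, $\Lambda(g)$ is the smallest penalty among parameters representing $g$. The constants follow from Ball et al. (1994) and from the classical and quantum Pinsker inequalities.

| Second stage | Normalization | Penalty | $\kappa$ |
|---|---|---|---|
| Kernel regression | $K(x,x)\le1$ | $\frac\lambda2\lVert g\rVert_{\mathcal H}^2$ | $n\lambda$ |
| $\langle\theta,\varphi(x)\rangle$ in $\ell_p$ or Schatten-$p$, $1<p\le2$ | $\lVert\varphi(x)\rVert_{p/(p-1)}\le1$ | $\frac\lambda2\lVert\theta\rVert_p^2$ | $n\lambda(p-1)$ |
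| Mixture $\sum_k\nu_kf_k$ of trees or neurons | $\lVert f_k\rVert\le1$ | $\lambda\,\mathrm{KL}(\nu,\nu_0)$ | $n\lambda$ |
| $\operatorname{tr}(\Theta x)$ with $\Theta\succeq0$, $\operatorname{tr}\Theta=1$ | $\lVert x\rVert_{\rm op}\le1$ | $\lambda\operatorname{tr}(\Theta\ln\Theta)$ | $n\lambda$ |

Closed convex constraints, such as monotonicity or a bounded range, can be added to every row. If $|Y|,|\hat\mu|\le1$ and we impose $\|g\|\le2$, the R-learner has $L\le8$ regardless of overlap.

## 6 Discussion

**Applicability:** The proofs use only Assumption 1, so they also apply to regularized regression and classification.

**Extension to the DR-learner:** The upper bounds hold unchanged, but $L$ grows with the inverse of the propensity clipping level.

**Limitations:** We assume exact sampling from log-concave densities, where one density evaluation requires one constrained refit. We make no claim about running time. The constants in Algorithm 2 are large, and Theorem 2 uses many public covariate draws. The queries in Theorem 1 are fixed in advance. The best logarithmic powers remain open.

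**Conclusion:** Strong convexity makes further queries nearly free. What a kernel adds is a dimension-free guarantee at points that are unknown at the time of release.

---

## Supplement A: Supporting lemmas

We use five published facts.

**(F1) Prékopa–Leindler** (see Bobkov & Ledoux, 2000). Let $p\in(0,1)$. If nonnegative measurable functions on a Euclidean space satisfy $w(pt+(1-p)t')\ge w_1(t)^pw_2(t')^{1-p}$ for all $t,t'$, then $\int w\ge(\int w_1)^p(\int w_2)^{1-p}$.

**(F2) Rényi accounting** (Bun & Steinke, 2016). Uniform bounds on $\mathrm D_\alpha$ add under adaptive composition. If $\mathrm D_\alpha(P\|P')\le\alpha\varrho$ for all $\alpha>1$, then $P(S)\le e^{\varrho+2\sqrt{\varrho\ln(1/\delta)}}P'(S)+\delta$ for all $S$.

**(F3) Low $M^*$ estimate** (from Gordon's escape theorem; Vershynin, 2018, Section 9.4). Let $T\subset\mathbb R^d$ be bounded, symmetric and convex, with Gaussian width $w(T)=\mathbb E\sup_{u\in T}\langle\xi,u\rangle$. Let $G$ be an $m\times d$ standard Gaussian matrix. With probability at least $1-2e^{-cm}$, every $u\in T\cap\ker G$ has $\|u\|_2\le Cw(T)/\sqrt m$.

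**(F4) Symmetrization and contraction** (Ledoux & Talagrand, 1991). For i.i.d. $x_i\sim Q$, independent random signs $\xi_i$ and an $M$-Lipschitz $\phi$,

$$\mathbb E\sup_f\Big[\int\phi(f)\,dQ-\frac1d\sum_i\phi(f(x_i))\Big]\le\frac{2M}d\,\mathbb E\sup_f\sum_i\xi_if(x_i).$$

**(F5) Bonami's inequality** (O'Donnell, 2014). For $f$ on the uniform cube and $\theta\in[0,1]$, $\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta}^2$.

All exact minimizers below exist and are unique, because strong convexity makes minimizing sequences Cauchy and sublevel sets are closed. The next lemma collects standard consequences of strong convexity. Part (ii) follows Kakade et al. (2008), and part (iii) is the mistake-bound covering argument of Zhang (2002).

**Lemma 2.** *Let $B$ be $1$-strongly convex on $\mathcal G$, with closed sublevel sets and minimum $B(g_*)=0$. For $u\in\mathbb R^d$, let $f_u$ minimize $B(g)-\langle u,g(\mathbf x)\rangle$.*

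*(i) $\|g-g_*\|\le\sqrt{2B(g)}$ for all $g\in\mathcal G$.*

*(ii) If the $\xi_i$ are independent with mean $0$ and variance $1$, then $\mathbb E\sup_{B(g)\le E}\langle\xi,g(\mathbf x)\rangle\le\sqrt{2Ed}$.*

*(iii) For $g\in\mathcal G$ and $\theta>0$, there is a sum $u$ of at most $2B(g)/\theta^2$ vectors $\pm\theta e_i$ such that $\max_i|f_u(x_i)-g(x_i)|\le\theta$.*

*Proof.* A $1$-strongly convex function exceeds its minimum by at least half the squared distance to its minimizer. This gives (i). Define

$$\Psi(u)=\max_g\{\langle u,(g-g_*)(\mathbf x)\rangle-B(g)\}.$$

The same fact, applied at $f_u$, gives

$$\Psi(u+u')\le\Psi(u)+\langle u',(f_u-g_*)(\mathbf x)\rangle+\tfrac12\|u'\|_1^2.\tag{1}$$

For (ii), add the coordinates of $\theta\xi$ one at a time. Since $\Psi(0)=0$, (1) gives $\mathbb E\Psi(\theta\xi)\le\theta^2d/2$. The expected supremum is therefore at most $E/\theta+\theta d/2$. Optimize over $\theta$.

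For (iii), the quantity $\Psi(u)-\langle u,(g-g_*)(\mathbf x)\rangle+B(g)$ is nonnegative and equals $B(g)$ at $u=0$. If $|f_u(x_i)-g(x_i)|>\theta$, then by (1) one of the steps $\pm\theta e_i$ lowers it by more than $\theta^2/2$. Repeat until no such $i$ remains. ∎

## Supplement B: Proofs

In B.1–B.3, we measure function values in units of $s$ unless stated otherwise. Then $B=B_D$ is $1$-strongly convex. We write $\hat g=\hat g_D$.

### B.1 Proof of Lemma 1 and of privacy in Theorem 1

The argument adapts the Prékopa–Leindler method of Bobkov & Ledoux (2000). It extends the Rényi form of the guarantee of Gopi et al. (2023) to partially minimized objectives.

The feasible set $T=\{V_D<\infty\}$ is convex and does not depend on $D$. If it has at most one point, there is nothing to prove. Otherwise, write $V=V_D$ and $V'=V_{D'}$. Both are convex and grow at least quadratically, so their normalizing constants $Z,Z'$ are positive and finite. The function $h=B_{D'}-B_D$ is $\Delta$-Lipschitz on $\mathcal G$.

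Let $p=1/\alpha$ and $W=\alpha V-(\alpha-1)V'$ on $T$. Fix $t,t'\in T$. Let $f$ be the witness of $t$ under $D$, and $g$ the witness of $t'$ under $D'$. Since $f$ is also feasible under $D'$, we have $V'(t)\le V(t)+h(f)$. Therefore

$$W(t)\ge\omega\|t\|_1+B(f)-(\alpha-1)h(f),\qquad V'(t')=\omega\|t'\|_1+B(g)+h(g).$$

The function $pf+(1-p)g$ is feasible for $\bar t=pt+(1-p)t'$. Put $r=\|f-g\|$. Strong convexity and $p(\alpha-1)=1-p$ give

$$pW(t)+(1-p)V'(t')\ \ge\ V(\bar t)+\tfrac12p(1-p)r^2-(1-p)\Delta r\ \ge\ V(\bar t)-\tfrac12(\alpha-1)\Delta^2 .$$

By (F1), $(\int_Te^{-W})^p(Z')^{1-p}\le e^{(\alpha-1)\Delta^2/2}Z$. Raising this to the power $\alpha$ yields

$$e^{(\alpha-1)\mathrm D_\alpha(P_D\|P_{D'})}=Z^{-\alpha}(Z')^{\alpha-1}\int_Te^{-W}\le e^{\alpha(\alpha-1)\Delta^2/2}.$$

This proves Lemma 1.

In the original units, each algorithm makes $N$ draws at scale $\sigma\sqrt N$, and its other randomness is independent of $D$. So (F2) applies with $\varrho=\Delta^2/(2\sigma^2)=\varepsilon^2/(16\ln(1/\delta))$. Since $\varrho+2\sqrt{\varrho\ln(1/\delta)}\le\varepsilon$, both algorithms are $(\varepsilon,\delta)$-DP. ∎

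### B.2 Proof of Theorem 1(a)

**Energy.** Let $V$ be convex on a $k$-dimensional affine space, with minimum $V(t_0)=0$. Then $V((t+t_0)/2)\le V(t)/2$, so $\int e^{-V/2}\le2^k\int e^{-V}$. A draw with density proportional to $e^{-V}$ thus satisfies

$$\mathbb E\,e^{(V(t)-\min V)/2}\le2^k.\tag{2}$$

Let $g^j$ be the witness of round $j$, with $g^{-1}=\hat g$ and $m_{-1}=0$. In round $j$, the feasible set has dimension at most $m_j-m_{j-1}$, and $\min V=B(g^{j-1})$. Hence the energies are nondecreasing, and iterating (2) gives $\mathbb Ee^{B(g^j)/2}\le2^{m_j}$. By Markov's inequality,

$$P(B(g^j)>4m)\le e^{-m}\qquad\text{for all }m\ge m_j.\tag{3}$$

**Consecutive witnesses.** For $j\ge1$, let

$$T_j=\{f(\mathbf x)-g(\mathbf x):B(f),B(g)\le4m_j\}.$$

This set is symmetric, convex and independent of $G$. Lemma 2(ii) and $m_j\le2m_{j-1}$ give $w(T_j)\le8\sqrt{m_{j-1}d}$. By construction, $(g^j-g^{j-1})(\mathbf x)\in\ker G_{j-1}$. So (3) and (F3) show that

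$$|(g^j-g^{j-1})(\mathbf x)|_d\le C$$

with probability at least $1-3e^{-c2^j}$.

**Summation.** The output is $v=g^J(\mathbf x)$. For an integer $k\ge0$, bound $\|g^{\min(k,J)}-\hat g\|$ using Lemma 2(i) and (3) with $m=2^k$. Then add the remaining increments. This gives

$$P\Big(|v-\hat g(\mathbf x)|_d>\sqrt{8\cdot2^k}+CJ\Big)\le Ce^{-c2^k}.$$

Integrating the tail yields $\mathbb E|v-\hat g(\mathbf x)|_d^2\le CJ^2$. Multiplying by $s^2=\sigma^2(J+1)$ completes the proof. ∎

### B.3 Proof of Theorem 1(b)

Repairing the few bad answers of a first release is an idea of Steinke & Ullman (2016). Their repair pays privacy for each corrected answer. Here, one draw corrects many answers at once.

Put $\zeta=3de^{-H}=\beta/(6IJ)$. In the next two lemmas, $v$ is fixed.

**Lemma 3 (One round).** *Let $\Gamma\ge b$ and $S\subseteq\{1,\dots,d\}$. Let $\mathcal P$ be closed and convex, and let $f\in\mathcal P\cap\mathcal G$. Make a profile draw $t$ with $\omega=H/b$ and*

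$$\mathcal C=\{(g,t):g\in\mathcal P,\ |g(x_i)-v_i-t_i|\le\Gamma\ \ \forall i\in S\}.$$

*With probability at least $1-2\zeta$,*

*(i) $|t_i-r_i^\Gamma(g_t)|\le b$ for all $i\in S$, and*

*(ii) $B(g_t)\le B(f)+H+\frac Hb\sum_{i\in S}|r_i^{\Gamma-b}(f)|$.*

*Proof.* The feasible set contains a box, so it is full-dimensional.

(i) Write $u_i=g_t(x_i)-v_i$, and let $A_i$ be the set of feasible $t$ with $t_i\ge b+(u_i-\Gamma)_+$. For $t\in A_i$, the function $g_t$ is also feasible for $t-be_i$, whose $\ell_1$ norm is smaller by $b$. Thus $V(t-be_i)\le V(t)-H$, and

$$P(A_i)\le e^{-H}P(A_i-be_i)\le e^{-H}.$$

The same argument applies with the opposite sign. Except with probability $2de^{-H}\le\zeta$, all $i\in S$ therefore satisfy

$$-b-(-u_i-\Gamma)_+<t_i<b+(u_i-\Gamma)_+ .$$

Together with the constraint $|t_i-u_i|\le\Gamma$, this gives $|t_i-\operatorname{soft}_\Gamma(u_i)|\le b$.

(ii) Let $\nu$ be the probability measure with density proportional to $e^{-\omega\|t\|_1}$. On the feasible set, the draw has density $e^{-B(g_t)}/Z$ relative to $\nu$. Put $t^\circ=(r_i^{\Gamma-b}(f))_{i\in S}$. The function $f$ is feasible throughout $t^\circ+[-b,b]^S$, so

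$$Z\ge e^{-B(f)-\omega\|t^\circ\|_1}\,\nu([-b,b]^S)\ge\tfrac12e^{-B(f)-\omega\|t^\circ\|_1}.$$

The last step uses $\nu([-b,b]^S)\ge1-de^{-H}$. Since $P(B(g_t)>E)\le e^{-E}/Z$ for every $E$, (ii) fails with probability at most $2e^{-H}\le\zeta$. ∎

**Lemma 4 (Agreement on a random subset).** *Fix $\Gamma\ge0$ and let $\gamma_i(f,g)=|r_i^\Gamma(f)-r_i^\Gamma(g)|$. Let $S$ contain each $i$ independently with probability $p$. With probability at least $1-\zeta$, all $f,g\in\mathcal G$ with $\gamma_i(f,g)\le2b$ for every $i\in S$ satisfy*

$$\sum_{i=1}^d(\gamma_i(f,g)-6b)_+\le\frac{288H}{bp}\big(\max\{B(f),B(g)\}-2b^2\big)_+ .$$

*If $p\le1/d$, the conclusion holds surely for $S=\emptyset$.*

*Proof.* We use an Occam-type union bound at each scale $\theta_k=2^kb$, $k\ge0$. Let $\mathcal N_{k,T}$ consist of the functions $f_u$ from Lemma 2 for which $u$ is a sum of at most $T$ vectors $\pm\theta_ke_i$. Then $|\mathcal N_{k,T}|\le(2d+1)^T\le e^{TH}$.

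For $f',g'\in\mathcal N_{k,T}$, put $U=\{i:\gamma_i(f',g')>4\theta_k\}$. Call $S$ *bad* if, for some $k\ge0$, $T\ge1$ and some such pair,

$$U\cap S=\emptyset\quad\text{and}\quad|U|>3(k+1)TH/p .$$

Since $P(U\cap S=\emptyset)\le e^{-p|U|}$, the probability that $S$ is bad is at most

$$\sum_{k\ge0,\,T\ge1}e^{2TH-3(k+1)TH}\le\sum_{k\ge0,\,T\ge1}e^{-(k+T)H}\le2e^{-H}\le\zeta .$$

If $p\le1/d$, no set is bad, because $|U|\le d$.

Suppose $S$ is not bad. Take $f,g$ as in the statement, and let $E=\max\{B(f),B(g)\}$. For each $k$, set $T=\lfloor2E/\theta_k^2\rfloor$. Lemma 2(iii) gives $f',g'\in\mathcal N_{k,T}$ with $|\gamma_i(f',g')-\gamma_i(f,g)|\le2\theta_k$ for all $i$. Their set $U$ misses $S$ and contains every $i$ with $\gamma_i(f,g)>6\theta_k$. If $T=0$, then $f'=g'$ and $U$ is empty. In all cases,

$$\#\{i:\gamma_i(f,g)>6\theta_k\}\le\frac{6(k+1)HE}{\theta_k^2\,p}.$$

Summing over the layers $[6\theta_k,6\theta_{k+1}]$ gives

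$$\sum_i(\gamma_i(f,g)-6b)_+\le\frac{36HE}{bp}\sum_{k\ge0}\frac{k+1}{2^k}=\frac{144HE}{bp}.$$

If $E>4b^2$, then $E\le2(E-2b^2)$ and the claim follows. If $E\le4b^2$, then $\gamma_i(f,g)\le2\sqrt{2E}<6b$ by Lemma 2(i), so the left side is zero. ∎

**Each pass halves the excess error.** Condition on the state $(v,\Gamma)$ at the start of a pass. Let $g^j$ be the witness of round $j$, and set $g^0=\hat g$, $\Gamma_0=\Gamma$, $S_0=\emptyset$ and $p_0=2^{-J}\le1/d$. Define

$$M_j=\sum_{i=1}^d|r_i^{\Gamma_j}(g^j)|,\qquad \tilde M_j=\sum_{i\in S_j}|r_i^{\Gamma_{j-1}}(g^{j-1})|,$$

$$w_{j,i}=\big(|r_i^{\Gamma_{j-1}}(g^j)-r_i^{\Gamma_{j-1}}(g^{j-1})|-6b\big)_+,\qquad w_j=\sum_{i=1}^dw_{j,i}.$$

We call $M_0=\sum_i(|\hat g(x_i)-v_i|-\Gamma)_+$ the *excess error*. Since $\Gamma_j=\Gamma_{j-1}+6b$, the triangle inequality gives

$$M_j\le M_{j-1}+w_j.\tag{4}$$

Let $\mathcal E_j$ be the event that, for every $1\le l\le j$, the conclusions of Lemma 3 hold in round $l$ with $f=g^{l-1}$, and the conclusion of Lemma 4 holds for $(S_l,\Gamma_l,p_l)$. On $\mathcal E_{l-1}$, we have $g^{l-1}\in\mathcal P_{l-1}$ by Lemma 3(i), so Lemma 3 applies in round $l$. Hence $P(\mathcal E_J)\ge1-3J\zeta$.

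On $\mathcal E_j$, Lemma 3(ii) and $\Gamma_l-b\ge\Gamma_{l-1}$ give

$$\max_{l\le j}B(g^l)\le JH+\frac Hb\sum_{l\le j}\tilde M_l .$$

Both $g^j$ and $g^{j-1}$ lie in $\mathcal P_{j-1}$. Their residuals at threshold $\Gamma_{j-1}$ therefore differ by at most $2b$ on $S_{j-1}$. Since $JH\le2b^2$, Lemma 4 yields

$$w_j\mathbf 1_{\mathcal E_j}\le\frac{288H^2}{b^2p_{j-1}}\sum_{l\le j}\tilde M_l\mathbf 1_{\mathcal E_{l-1}}.\tag{5}$$

The set $S_l$ is independent of the earlier rounds, so $\mathbb E[\tilde M_l\mathbf 1_{\mathcal E_{l-1}}]=p_l\,\mathbb E[M_{l-1}\mathbf 1_{\mathcal E_{l-1}}]$. Also, $\sum_{l\le j}p_l\le4p_{j-1}$.

Assume inductively that $\mathbb E[M_l\mathbf 1_{\mathcal E_l}]\le2M_0$ for all $l<j$. Then (5) and $b^2=4624H^2J$ give

$$\mathbb E[w_j\mathbf 1_{\mathcal E_j}]\le\frac{2304H^2}{b^2}M_0\le\frac{M_0}{2J}.\tag{6}$$

By (4), $\mathbb E[M_j\mathbf 1_{\mathcal E_j}]\le M_0+jM_0/(2J)\le2M_0$, which closes the induction.

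Now consider the update. We have $\operatorname{soft}_{\Gamma_J}=\operatorname{soft}_{\Gamma_J-\Gamma_{j-1}}\circ\operatorname{soft}_{\Gamma_{j-1}}$, and soft thresholding is $1$-Lipschitz. Hence

$$|r_i^{\Gamma_J}(g^j)-r_i^{\Gamma_J}(g^{j-1})|\le6b+w_{j,i}.$$

The set $S_J$ contains every index. So on $\mathcal E_J$, for all $i$,

$$|v_i+t_i^J-\hat g(x_i)|\le b+|r_i^{\Gamma_J}(g^J)-r_i^{\Gamma_J}(g^0)|+\Gamma_J\le\Gamma+(12J+1)b+\sum_jw_{j,i}.$$

By (6), the excess error $M_0'$ of the updated state satisfies $\mathbb E[M_0'\mathbf 1_{\mathcal E_J}]\le M_0/2$.

**All passes.** By (2) and Jensen's inequality, the witness of the initial draw has expected energy at most $2d\ln2$. By Lemma 2(i), the initial excess error has expectation at most $2d^{3/2}$.

Let $\mathcal E$ be the event that $\mathcal E_J$ holds in every pass. Then $P(\mathcal E)\ge1-3IJ\zeta=1-\beta/2$. The final excess error $M$ satisfies $\mathbb E[M\mathbf 1_{\mathcal E}]\le2^{-I}\cdot2d^{3/2}\le\beta/2$. So $M\le1$ with probability at least $1-\beta$. On that event, in the original units,

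$$\max_i|v_i-\hat g(x_i)|\le I(12J+1)b+s\le C\sigma I^{3/2}J^2H .$$

Finally, $J\le C\log d$ and $I,H\le C\log(d/\beta)$. ∎

### B.4 Proof of Corollary 1

Each record contributes between $0$ and $p(1-p)\|f-g\|^2$ to the convexity gap of $F_D$. Hence $|\kappa(D)-\kappa(D')|\le2$, and $\hat\kappa$ is $(\varepsilon,0)$-DP. Moreover, $P(\hat\kappa>\kappa(D))\le\delta/2$.

The bounds in B.1–B.3 use the strong convexity constant of $F_D$ only, and not that of $F_{D'}$. So for each fixed value $\hat\kappa\le\kappa(D)$, the error bounds hold at $D$, and so does the $(\varepsilon,\delta)$ inequality from $D$ to any neighbor. Integrating over $\hat\kappa$ gives $(2\varepsilon,2\delta)$-DP.

With probability $1-\delta$, we have $|\xi|\le\ln(1/\delta)$. Under the stated condition, this implies $\kappa(D)/2\le\hat\kappa\le\kappa(D)$. ∎

### B.5 Proof of Theorem 2

Privacy follows by post-processing. Let $B_\circ=n(\Lambda-\min\Lambda)/\kappa$, which is $1$-strongly convex, and let $g_\circ$ be its minimizer. Put $R=n\Delta$, so that $\mathcal K=\{B_\circ\le R^2/2\}$.

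From $F_D(\hat g_D)\le F_D(g_\circ)$ and Lemma 2(i),

$$\kappa B_\circ(\hat g_D)\le nL\|\hat g_D-g_\circ\|\le nL\sqrt{2B_\circ(\hat g_D)} .$$

Thus $\hat g_D\in\mathcal K$, and therefore $|(\tilde g-\hat g_D)(\mathbf x)|_d\le2|v-\hat g_D(\mathbf x)|_d+\Delta$.

For $g\in\mathcal K$, we have $\|g-\hat g_D\|\le2R$, and squaring is $4R$-Lipschitz on $[-2R,2R]$. By (F4) and Lemma 2(ii),

$$\mathbb E\sup_{g\in\mathcal K}\Big[\|g-\hat g_D\|_{L_2(Q)}^2-|(g-\hat g_D)(\mathbf x)|_d^2\Big]\le\frac{8R}d\cdot R\sqrt d=8\Delta^2 .$$

Combine these bounds with Theorem 1(a) for $d=n^4$, and use $\Delta\le\sigma$. ∎

### B.6 Proof of Theorem 3

The construction is inspired by the separation of quantum from classical one-way communication in Gavinsky et al. (2007), which also rests on (F5). Step 2 is a simple form of the max-information bound of Rogers et al. (2016).

**The learner.** Let $m=n^3$. Let $\mathcal X$ be the operator-norm unit ball of real $(m+1)\times(m+1)$ matrices, with indices $0,\dots,m$. Take

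$$g_\Theta(x)=\operatorname{tr}(\Theta x),\quad \Theta\succeq0,\ \operatorname{tr}\Theta=1,\qquad n\Lambda(g_\Theta)=\kappa\operatorname{tr}(\Theta\ln\Theta),\qquad\kappa=\frac{\sqrt n}{4\ln m}.$$

The supremum norm is then the trace norm, so the quantum Pinsker inequality gives $\kappa$-strong convexity. Use the R-learner with $\hat\pi\equiv1/2$, $\hat\mu\equiv0$ and $|Y|\le1$. Then $L=3/2$ and $\Delta=36\ln(n)/\sqrt n$.

Draw $\psi_1,\dots,\psi_n$ independently and uniformly from the cube $\{\pm m^{-1/2}\}^m$, placed in coordinates $1,\dots,m$. The records are $X_i=e_0\psi_i^\top+\psi_ie_0^\top$ and $A_i=Y_i=1$. Let $u=m^{-1/2}\operatorname{sign}(\sum_i\psi_i)$, which is uniform on the same cube.

**Step 1: The fit aligns with $u$.** The first-order condition gives

$$\hat\Theta\propto\exp\big((e_0\psi^\top+\psi e_0^\top)/\kappa\big),\qquad\psi=\sum_iw_i\psi_i,\qquad w_i=1-\tfrac12\hat g_D(X_i)\in[\tfrac12,\tfrac32].$$

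Each $\langle u,\psi_i\rangle$ is an average of $m$ independent signs. Its mean is $\mathbb E|\Sigma|/n$, where $\Sigma$ is a sum of $n$ uniform signs. Since $\mathbb E\Sigma^4\le3n^2$, Hölder's inequality shows that this mean is at least $1/\sqrt{3n}$. By Hoeffding's inequality, $\langle u,\psi_i\rangle\ge1/(2\sqrt n)$ for all $i$ with probability $1-o(1)$.

The Gram matrix of the $\psi_i$ has expected squared Frobenius distance at most $1/n$ from the identity. Its norm is therefore at most $16/9$ with probability $1-o(1)$. On these two events,

$$\sqrt n/4\le\langle u,\psi\rangle\le\|\psi\|_2\le2\sqrt n .$$

The exponent has eigenvalues $\pm r$, where $r=\|\psi\|_2/\kappa\ge\ln m$, and $m-1$ zeros. So $\hat\Theta$ puts weight at least $e^r/(e^r+m)\ge1/2$ on the eigenvector $(e_0+\psi/\|\psi\|_2)/\sqrt2$. With probability $1-o(1)$, it follows that

$$u^\top\hat\Theta u\ge\tfrac12\cdot\tfrac12\cdot\tfrac1{64}=2^{-8}.\tag{7}$$

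**Step 2: The release says little about $u$.** Let $P_i$ be the law of the output given $\psi_1,\dots,\psi_i$, with density $q_i$ relative to $P_0$. Independence and privacy give $P_i(S)\le eP_{i-1}(S)+\delta$ for all $S$. For $S=\{q_i>2e\,q_{i-1}\}$, this implies $P_i(S)\le2\delta$. Hence $q_n(\tilde g)\le e^{2n}$, except with probability $2n\delta=1/10$.

On the exceptional event, replace $u$ by an independent uniform vector. In this *modified experiment*, the conditional density $f$ of $u$ given the output, relative to the uniform law, is at most $e^{2n}+1\le e^{3n}$.

**Step 3: A query that the release cannot answer.** Let $W$ be an $m\times m$ standard Gaussian matrix and $\vartheta$ a uniform sign, both independent of everything else. Define the query

$$x=\frac1{4\sqrt m}\Big(W+\frac\vartheta4\sqrt m\,uu^\top\Big),$$

padded with a zero row and column. With probability $1-o(1)$, $\|W\|_{\rm op}\le3\sqrt m$, so $x\in\mathcal X$. Given $D$, the variable $\operatorname{tr}(\hat\Theta W)$ is a centered Gaussian with variance at most $1$. By (7), with probability $1-o(1)$ in the original experiment,

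$$\vartheta\,\hat g_D(x)>2^{-13}.\tag{8}$$

Now fix the output in the modified experiment, and let $u,u'$ be independent with density $f$. For $\theta\in\mathbb R$, expanding coordinatewise and applying (F5) gives

$$\mathbb Ee^{\theta m\langle u,u'\rangle}=(\cosh\theta)^m\sum_S(\tanh\theta)^{|S|}\hat f(S)^2\le e^{m\theta^2/2}\,\|f\|_{1+|\tanh\theta|}^2\le e^{m\theta^2/2+6n|\theta|}.$$

For either value of $\vartheta$, let $\chi^2$ be the chi-squared divergence of the law of $4\sqrt m\,x$ from that of $W$. Taking $\theta=\xi/\sqrt{8m}$ with $\xi\sim\mathcal N(0,1)$, we obtain

$$1+\chi^2=\mathbb E\,e^{m\langle u,u'\rangle^2/16}\le\mathbb E\exp\Big(\frac{\xi^2}{16}+\frac{6n|\xi|}{\sqrt{8m}}\Big)\longrightarrow\sqrt{8/7}.$$

For large $n$, each of the two laws is thus within total variation $\frac12\sqrt{\chi^2}\le0.14$ of the law of $W$. Any guess of $\vartheta$ from $(\tilde g,x)$ therefore errs with probability at least $0.36$ in the modified experiment, and at least $0.26$ in the original one.

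Apply this to the guess $\operatorname{sign}\tilde g(x)$. By (8), with probability at least $0.26-o(1)$, we have $x\in\mathcal X$ and $|\tilde g(x)-\hat g_D(x)|\ge2^{-13}$. Given $D$, the output is independent of $x$. Averaging therefore yields a fixed pair $(D,x)$ for which this probability is at least $1/4$. ∎
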